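\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\hcal}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On Learning DNFs and Thresholds of Parities under\\
Hidden Markov Inputs in a Random Walk Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
[Roch, 2006] showed that a cyclic random walk lets a passive learner run the Harmonic Sieve under the uniform distribution. We show that passive learning of this kind does not require independent attributes. Our learner only sees pairs of labeled examples that share a random prefix. From these it learns DNFs, polynomially weighted thresholds of parities and unions of rectangles in polynomial time under \emph{every} hidden Markov distribution. The distribution is unknown, and no mixing or nonsingularity is assumed. The same algorithm agnostically learns ordered branching programs, decision trees and halfspaces. If the distribution is known, it is enough that a prefix typically reveals $O(\log n)$ bits about the corresponding suffix. Under a standard cryptographic assumption, this bound cannot be replaced by any $\omega(\log n)$ bound.
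\end{abstract}

\section{Introduction}

Jackson's Harmonic Sieve~\cite{Ja97} learns formulae in Disjunctive Normal Form (DNF), thresholds of parities (TOP) and unions of rectangles (UBOX) in polynomial time. It does so by boosting the parity-finding algorithm of Goldreich and Levin~\cite{GL89,KM93}. It rests on two strong assumptions: the learner may query the target at any point, and the attributes are independent.

Random walk models were developed to remove the first assumption. Bshouty et al.~\cite{BM+05} learned DNFs by watching the simple random walk on the cube. Jackson and Wimmer~\cite{JW14} learned TOPs from that walk in quasi-polynomial time and extended the DNF result to a more general walk. Roch~\cite{Ro06} observed that if the attributes are updated in a fixed cyclic order, then the whole Sieve can be run passively. His proof uses a single feature of the walk: it supplies pairs of examples that agree on one side of a cut and are independent on the other.

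The second assumption has been harder to remove, because parities are not orthogonal under a general distribution. Kanade and Mossel~\cite{KM15} proposed to replace them with eigenvectors of a Gibbs sampler. Heidari and Khardon~\cite{HK25} constructed Fourier bases for Bayesian networks and learned DNFs, with membership queries, under tree networks whose conditional probabilities have bounded differences.

Here we remove the two assumptions together. Roch's pairs make sense for any distribution $D$: draw a string, keep a prefix, and redraw the suffix from its conditional law. We prove three results about such pairs.
\begin{enumerate}
\item Suppose $D$ is known and, at each cut, its density with respect to the product of its two marginals is typically polynomial. Then DNFs, TOPs and UBOXs are learnable in polynomial time. Ordered branching programs, decision trees and halfspaces are agnostically learnable to within $\eps$ of the optimal error.
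\item If $D$ is generated by a hidden Markov model (HMM) with polynomially many states, the same holds when $D$ is unknown.
\item No superpolynomial bound on the density is sufficient, unless DNFs can be learned from independent examples under all distributions.
\end{enumerate}
We know of no earlier passive polynomial-time algorithm for these classes under general hidden Markov inputs.

The algorithm moves a cut from right to left and repeatedly replaces the target by its regression on a few functions of the suffix. For product measures this is the sweep used to compress tensor trains and learn matrix product states~\cite{Os11,CP+10,BB+25}; see also~\cite{DK24}. For dependent attributes, a regression operator common to all prefixes need not be a contraction, so its errors can grow exponentially in $n$. We instead regress separately under the conditional law given each prefix, using a dictionary shared by all prefixes. A passive learner cannot compute the resulting coefficients, since it sees a typical prefix only twice. Our main observation is that they have an unbiased estimator, the label times a product of matrices, whose second moment stays bounded through all $n$ steps. Two copies of this estimator suffice to choose the dictionary.

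For unknown HMMs we first need a model of $D$. Learning one from independent samples is as hard as learning noisy parities~\cite{MR05}. Following Kakade et al.~\cite{KK+23}, Liu and Moitra~\cite{LM25} learn one from conditional queries. Such queries are not available to us, so we include a passive procedure for this step.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:neg} contains the negative result, Section~\ref{sec:sieve} the main algorithm, and Section~\ref{sec:hmm} the extension to unknown HMMs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning Models}

Let $[b]=\{0,\ldots,b-1\}$, where $b\ge2$ need not be constant, and let $D$ be a distribution on $[b]^n$. At the \emph{cut} $t\in\{0,\ldots,n\}$ we write $x=uv$ with $u\in[b]^t$. The laws of the prefix $u$ and the suffix $v$ are $D^-$ and $D^+$. The law of $v$ given $u$ is $D_u$. A \textbf{next-symbol oracle} for $D$ returns the rational probability $D(\sigma\mid u)$ that $\sigma$ follows $u$, with any fixed convention for null prefixes. It lets us evaluate and sample $D_u$, and it gives no information about labels. When the learner has this oracle, so does its hypothesis. Running times are also polynomial in the length of the oracle's answers.

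Each example $x$ carries a label $y\in[-1,1]$ with mean $f(x)$. Labels are independent given the examples. For a Boolean target we have $y=f(x)\in\{1,-1\}$.

In the \textbf{Suffix Random Walk} (SRW) model the first example is drawn from $D$. The cut then cycles through $0,1,\ldots,n-1$. At each step the prefix $u$ is kept and the suffix is redrawn from $D_u$. The learner sees the examples and their labels and controls nothing. The walk preserves $D$ and restarts in every cycle. Hence, for each $t$, it supplies independent \textbf{$t$-pairs}
\[
\langle uv,y,uv',y'\rangle,\qquad u\sim D^-,\quad v,v'\sim D_u\ \text{independently},
\]
at a cost of $O(n)$ steps each. Our algorithms use nothing else. For uniform $D$ these are the pairs that Roch extracts from the \textbf{Cyclic Random Walk} (CRW) model, up to reversing the coordinates. So for uniform $D$ all our positive results hold in the CRW model.

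An \emph{ordered branching program} of width $s$ reads $x_1,\ldots,x_n$ in order, has at most $s$ states in each layer, and outputs $\pm1$. A \emph{halfspace} is a function $\sgn(\sum_i a_i(x_i))$ with arbitrary real $a_i$, where $\sgn(0)=1$. For $s\geq 2$, let $\gcal_s$ consist of all halfspaces and all programs of width $s$. Constants, parities, conjunctions and rectangles have width two. As in~\cite{Ro06}, a TOP has integer weights of polynomial total size.

\subsection{Leakage and Rank}

For $x=uv$ in the support of $D$, put
\[
\lambda_t(x)=\frac{D(uv)}{D^-(u)D^+(v)}.
\]
The mean of $\log\lambda_t$ is the mutual information across the cut. We say that $D$ has \emph{leakage} $(\Lambda,\zeta)$, where $\Lambda\geq1$, if $\prob_D[\lambda_t>\Lambda]\le\zeta$ for every $t$.

We say that $D$ has \emph{rank} at most $r$ if the matrix $(D(uv))_{u,v}$ has rank at most $r$ at every cut. This holds for every HMM with $r$ states, even with time-dependent transitions, as one sees by conditioning on the state at the cut. Examples are mixtures of $r$ product distributions and the uniform distribution on the strings of length $n$ accepted by an $r$-state deterministic automaton.

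\begin{lemma}\label{lem:rank}
If $D$ has rank at most $r$, then $\expec_D[\lambda_t]\le r$. Hence $D$ has leakage $(r/\zeta,\zeta)$ for every $\zeta\in(0,1)$.
\end{lemma}
\begin{proof}
The matrix $D(uv)/\sqrt{D^-(u)D^+(v)}$ has operator norm at most $1$ by Cauchy--Schwarz. Its squared Frobenius norm is $\expec_D[\lambda_t]$.
\end{proof}

The only property of $\gcal_s$ that we use is the following, which is a prefix cover in the sense of Gopalan, Klivans and Meka~\cite{GKM12}.

\begin{lemma}\label{lem:cover}
Let $D$ have leakage $(\Lambda,\zeta)$ and let $S=\max\{s,\lceil\Lambda/\zeta\rceil+1\}$. For each $g\in\gcal_s$ and each cut there are $\pm1$-valued functions $g_1,\ldots,g_S$ of the suffix and a map $i(u)$ such that
$\prob_D[g(uv)\ne g_{i(u)}(v)]\le2\zeta$.
\end{lemma}
\begin{proof}
For a program, let $i(u)$ be the state reached on $u$. For a halfspace, the sets $E_u=\{v:g(uv)=1\}$ are nested. With $k=\lceil\Lambda/\zeta\rceil$, group the prefixes by $\lfloor kD^+(E_u)\rfloor$ and choose one representative in each group. The error is at most $1/k$ under $D^-\otimes D^+$, hence at most $\zeta+\Lambda/k$ under $D$.
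\end{proof}

We also need some standard facts about total variation distance.

\begin{lemma}\label{lem:tv}
\begin{enumerate}
\item[(a)] If $a$ and $p\neq0$ are nonnegative vectors, their normalizations are at distance at most $\|a-p\|_1/\|p\|_1$. The zero vector may be normalized arbitrarily.
\item[(b)] For laws $P,P'$ of a pair $(A,B)$, we have $\expec_{A\sim P}\tv(P(\cdot|A),P'(\cdot|A))\le2\tv(P,P')$.
\item[(c)] If $P,P'$ generate a string one symbol at a time in the same order, then
\[
\tv(P,P')\le\sum_w\min\{P(w),P'(w)\}\,\tv(P(\cdot|w),P'(\cdot|w)),
\]
where $w$ ranges over all incomplete strings and the conditional laws are those of the next symbol.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the triangle inequality through $a/\|p\|_1$. Summing (a) over the values of $A$ gives (b). For (c), couple the symbols optimally until they first differ.
\end{proof}

All estimates below are empirical averages, justified by the inequalities of Hoeffding or Chebyshev. There are polynomially many of them. We give each a failure probability $\delta/\poly$ and assume that none fails. We write $|\cdot|$ for the Euclidean norm and $\clip$ for truncation to $[-1,1]$.

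\section{Negative Result for Superlogarithmic Leakage}\label{sec:neg}

We begin by showing why a bound on the leakage is needed. The argument is in the spirit of Angluin and Kharitonov~\cite{AK95}.

\begin{theorem}\label{thm:neg}
Let $k=k(n)\le n/2$ be efficiently computable, with $k=\omega(\log n)$. Suppose DNFs are learnable in polynomial time in the SRW model, with a next-symbol oracle, under every distribution of leakage $(2^k,0)$. Then DNFs are PAC learnable in polynomial time from independent examples under every distribution.
\end{theorem}
\begin{proof}
Let $P$ be a distribution on $[2]^{n-k}$ and let $f$ be a DNF. By padding, assume that its size and $1/\eps$ are at most $n$. Let $G$ be a table indexed by $[2]^k$ whose entries are independent samples from $P$. Let $D$ be the law of $(z,G(z))$ for uniform $z$, with label $f(G(z))$. Every point of the support has mass $2^{-k}$, so $\lambda_t\le1/D^+(v)\le2^k$.

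A step of the walk or a call to the oracle reads at most one entry of $G$. We can therefore simulate the learner, filling in each entry with a fresh labeled example when it is first read. Let $h$ be its output.

To predict at $x\sim P$, choose $z$ uniformly. Except with probability $\poly(n)2^{-k}=n^{-\omega(1)}$, the entry $G(z)$ is unread. Set $G(z)=x$ and evaluate $h(z,x)$, filling in further entries from a stored reserve of examples. This reproduces the experiment of testing $h$ on a sample from $D$. The expected error is thus at most $\eps+\delta+n^{-\omega(1)}$. Take $\delta=\eps$, fix the predictor's random choices, and use repetition and validation to obtain a PAC learner.
\end{proof}

Daniely and Vardi~\cite{DV21} show that DNFs are not PAC learnable in polynomial time, assuming local pseudorandom generators of every polynomial stretch. Under that assumption, the polynomial bound on $\Lambda$ in the next section cannot be relaxed.

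\section{A Sieve in the Suffix Random Walk Model}\label{sec:sieve}

In this section $D$ is known. No assumption is made on $f$.

\begin{theorem}\label{thm:main}
Suppose $D$ has leakage $(\Lambda,(\eps/150n)^2)$ and is given by a next-symbol oracle. There is an algorithm in the SRW model that runs in time $\poly(n,b,s,\Lambda,1/\eps,1/\delta)$ and, with probability at least $1-\delta$, outputs a polynomial-time computable $H:[b]^n\to[-1,1]$ such that
\begin{equation}\label{eq:goal}
|\expec_D[(f-H)g]|\le\eps\qquad\text{for all }g\in\gcal_s\cup\{\sgn H\}.
\end{equation}
The bound on the number of examples does not depend on the oracle.
\end{theorem}

\begin{corollary}\label{cor:learn}
Suppose the labels are $\pm1$. Let $W\ge1$ and let $H$ satisfy \eqref{eq:goal} with $\eps/W$ in place of $\eps$. Let $p=\sum_iw_ig_i$ with $g_i\in\gcal_s$ and $\sum_i|w_i|\le W$.
\begin{enumerate}
\item[(a)] If $f$ is Boolean and $fp\ge1$ everywhere, then $\prob[\sgn H\ne f]\le\eps$. This covers DNFs, TOPs, UBOXs and intersections of polynomially many halfspaces.
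\item[(b)] If $p$ is Boolean, then $\prob[\sgn H\ne y]\le\prob[p\ne y]+\eps$. This gives agnostic learning of ordered branching programs, halfspaces and decision trees.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) we have $f-H=f\,|f-H|$. Hence
\[
\prob[\sgn H\ne f]\le\expec|f-H|\le\expec[(f-H)p]\le\eps.
\]
For the disjunction of $g_1,\ldots,g_k$ take $p=\sum_i(g_i+1)-1$; conjunctions are symmetric. For a TOP, double the weights and add $1$. In (b),
\[
\expec[f\,\sgn H]\ge\expec|H|-\eps\ge\expec[Hp]-\eps\ge\expec[fp]-2\eps.
\]
A decision tree is a signed sum of the indicators of its leaves.
\end{proof}

Most of the work is in the following weak learner, which takes the place of the Goldreich--Levin algorithm. Set $\theta=\eps/2$ and $\zeta=(\eps/150n)^2$, take $S$ from Lemma~\ref{lem:cover}, and put
\[
\alpha=\frac{\theta^2}{64n^2S},\qquad
\beta=\frac{\alpha^2}{256\Lambda},\qquad
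\eta=\frac{\beta}{100},\qquad
M=\lceil8/\beta\rceil,\qquad
\theta'=\frac{\theta^2}{64M^2}.
\]

\begin{lemma}\label{lem:weak}
In polynomial time one can find at most $M$ polynomial-time computable functions $h_j:[b]^n\to[-1,1]$ with the following property. If $|\expec[fg]|\ge\theta$ for some $g\in\gcal_s$, then $|\expec[fh_j]|\ge\theta'$ for some $j$.
\end{lemma}

We prove it in four steps. Write $\langle\cdot,\cdot\rangle_u$ and $\|\cdot\|_u$ for the inner product and norm of $L^2(D_u)$.

\paragraph{A common reference measure.}
Fix a cut. Draw polynomially many prefixes $u_i\sim D^-$ and let $R$ be the average of the laws $D_{u_i}$. We can sample and evaluate $R$. Define
\[
\tau_u(v)=\ind\{D_u(v)\le4\Lambda R(v)\},\qquad
w(u,v)=\tau_u(v)\frac{D_u(v)}{R(v)}\in[0,4\Lambda],
\]
with $w=0$ where $R=0$.

Call $v$ good if $\prob_D[\lambda_t>\Lambda\mid v]\le1/2$. The other suffixes have mass at most $2\zeta$. For good $v$, the variable $\lambda_t(uv)\ind\{\lambda_t(uv)\le\Lambda\}$ has mean at least $1/2$ under $u\sim D^-$. By Hoeffding's inequality and a union bound, $R(v)\ge D^+(v)/4$ for all good $v$. Consequently
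\begin{equation}\label{eq:cutoff}
\prob_D[\tau_u(v)=0]\le3\zeta.
\end{equation}

\paragraph{Conditional regressions.}
For $t=n-1,\ldots,0$ in turn, we will build a \emph{dictionary} of at most $M$ functions $\psi_{t,j}:[b]^{n-t}\to\{1,-1\}$. Repetitions are allowed. For a prefix $u$ of length $t$, let $\phi_u(v)$ be the vector with entries $\tau_u(v)\psi_{t,j}(v)$. For $t=n$ let $\phi_u=1$. Put
\[
G_u=\expec_{v\sim D_u}[\phi_u(v)\phi_u(v)^T],\qquad
C_{u\sigma}=\expec_{v\sim D_{u\sigma}}[\phi_u(\sigma v)\phi_{u\sigma}(v)^T].
\]
These matrices involve no labels. Let $\hat G_u$ and $\hat C_{u\sigma}$ be their empirical versions, computed from continuations generated with the oracle. Whenever the dictionary at $t$ changes, we draw and store fresh random bits for this purpose, and we use the same bits for all prefixes. The estimates are then deterministic functions of the prefix. By a union bound, polynomially many continuations make \emph{all} of them accurate to $\eta$ in operator norm.

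Let $A_u=\hat G_u+I$. Then $A_u\succeq I$ and $A_u\succeq G_u+\eta I$. For a string $x$ beginning with $u\sigma$, where $u$ has length $t$, define
\[
e_n(x)=\tfrac12,\qquad e_t(x)=A_u^{-1}\hat C_{u\sigma}\,e_{t+1}(x).
\]
The learner can compute these vectors. It cannot compute
\[
F_t(u)=\expec[y\,e_t(x)\mid u],\qquad
f_t(uv)=\langle F_t(u),\phi_u(v)\rangle,
\]
which appear only in the analysis. Note that $f_n=f/2$, and that $f_t=0$ when the dictionary at $t$ is empty.

\begin{lemma}\label{lem:stable}
For any dictionaries and any prefix $u$ of length $t$,
\[
\expec[e_te_t^T\mid u]\preceq A_u^{-1},\qquad |F_t(u)|\le1,\qquad\|f_t(u\,\cdot)\|_u\le1.
\]
For $t<n$, let $F^\circ(u)$ be the minimizer in
\begin{equation}\label{eq:ridge}
V(u)=\min_c\ \|f_{t+1}(u\,\cdot)-\langle c,\phi_u\rangle\|_u^2+|c|^2.
\end{equation}
Then $\|\langle F_t(u)-F^\circ(u),\phi_u\rangle\|_u\le2\eta$.
\end{lemma}
\begin{proof}
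The first bound holds at $t=n$, where $A_u=2$. For the induction, let $G'_{u\sigma}=\expec_{v\sim D_{u\sigma}}[\phi_u(\sigma v)\phi_u(\sigma v)^T]$. Then
\[
\begin{pmatrix}G'_{u\sigma}+\eta I&\hat C_{u\sigma}\\ \hat C_{u\sigma}^T&A_{u\sigma}\end{pmatrix}
\succeq
\begin{pmatrix}G'_{u\sigma}&C_{u\sigma}\\ C_{u\sigma}^T&G_{u\sigma}\end{pmatrix}
\succeq0.
\]
Taking a Schur complement gives $\hat C_{u\sigma}A_{u\sigma}^{-1}\hat C_{u\sigma}^T\preceq G'_{u\sigma}+\eta I$. The average of $G'_{u\sigma}$ over $\sigma\sim D(\cdot\mid u)$ is $G_u$. Therefore
\[
\expec[e_te_t^T\mid u]\preceq A_u^{-1}(G_u+\eta I)A_u^{-1}\preceq A_u^{-1}.
\]
Since $|y|\le1$, it follows that $\langle c,F_t(u)\rangle^2\le c^TA_u^{-1}c$ for all $c$. The choice $c=A_uF_t(u)$ gives $F_t(u)^TA_uF_t(u)\le1$. This implies the next two bounds.

Finally, we have
\begin{align*}
(G_u+I)F^\circ(u)&=\textstyle\sum_\sigma D(\sigma\mid u)\,C_{u\sigma}F_{t+1}(u\sigma),\\
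(\hat G_u+I)F_t(u)&=\textstyle\sum_\sigma D(\sigma\mid u)\,\hat C_{u\sigma}F_{t+1}(u\sigma).
\end{align*}
So $z=F_t(u)-F^\circ(u)$ satisfies $|(G_u+I)z|\le2\eta$, and hence $z^TG_uz\le4\eta^2$.
\end{proof}

\paragraph{Choosing the dictionary.}
Fix $t<n$, with all later dictionaries complete. Let $\Delta_u(v)=f_{t+1}(uv)-f_t(uv)$, so that $\|\Delta_u\|_u\le2$. For a $\pm1$-valued function $\psi$ of the suffix, let
\[
Q(\psi)=\expec_u\big[\langle\Delta_u,\tau_u\psi\rangle_u^2\big]\le4.
\]
This quantity plays the role of the sums of squared Fourier coefficients in the Sieve.

\begin{lemma}\label{lem:search}
From polynomially many $t$-pairs one can, in polynomial time, either find $\psi$ with $Q(\psi)\ge\beta/2$, or correctly report that $Q(\psi)\le\alpha$ for every $\pm1$-valued $\psi$.
\end{lemma}
\begin{proof}
Let $\rho(u,v)=w(u,v)\Delta_u(v)$ and $K(v,v')=\expec_u[\rho(u,v)\rho(u,v')]$. In this proof $v,v'$ are drawn from $R$, independently of each other and of $u$. Then
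\[
Q(\psi)=\expec[K(v,v')\psi(v)\psi(v')],\qquad
\|K\|_2\le\expec[\rho(u,v)^2]\le16\Lambda.
\]

We first estimate $K$. Given a labeled example $(x,y)$ with $x$ beginning with $u\sigma$, and writing $v=v_1\bar v$, define the function
\[
\tilde\Delta(v)=y\left(\frac{\ind\{v_1=\sigma\}}{D(\sigma\mid u)}
\langle e_{t+1}(x),\phi_{u\sigma}(\bar v)\rangle-\langle e_t(x),\phi_u(v)\rangle\right).
\]
Given $u$, its mean is $\Delta_u(v)$ on the support of $D_u$. By Lemma~\ref{lem:stable},
\[
\expec\big[\|\tilde\Delta\|_u^2\mid u\big]
\le2\sum_\sigma\mathrm{tr}(G_{u\sigma}A_{u\sigma}^{-1})+2\,\mathrm{tr}(G_uA_u^{-1})\le4bM.
\]
A $t$-pair gives two copies $\tilde\Delta,\tilde\Delta'$ that are independent given $u$. Let $\hat K(v,v')$ be the average of
$w(u,v)\tilde\Delta(v)\,w(u,v')\tilde\Delta'(v')$
over $N$ fresh pairs. It is unbiased, and $\expec\|\hat K-K\|_2^2\le(16\Lambda bM)^2/N$. So we may assume that $\|\hat K-K\|_2\le\eta$.

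Our candidates are the signs of the columns, $\psi_{v'}(v)=\sgn\hat K(v,v')$. Suppose some $\pm1$-valued function has $Q>\alpha$. Then $\expec|K|>\alpha$, and so
\begin{align*}
\alpha/2\le\expec|K|-2\eta
&\le\expec[K(v,v')\psi_{v'}(v)]\\
&=\expec_{u,v'}\big[\rho(u,v')\langle\Delta_u,\tau_u\psi_{v'}\rangle_u\big]
\le\big(16\Lambda\;\expec_{v'}Q(\psi_{v'})\big)^{1/2}.
\end{align*}
Thus $\expec_{v'}Q(\psi_{v'})\ge4\beta$. Since $Q\le4$, a random candidate has $Q\ge2\beta$ with probability at least $\beta/2$.

Draw polynomially many candidates. Estimate $Q$ for each to within $\beta/2$ by sampling from $R\otimes R$, with $\hat K$ in place of $K$. The variance is at most $(16\Lambda+\eta)^2$. Return a candidate whose estimate is at least $\beta$, if there is one. Otherwise make the report.
\end{proof}

Starting from the empty dictionary, we apply Lemma~\ref{lem:search} and append its output until it reports that $Q\le\alpha$.

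This takes at most $M$ additions. Indeed, let $\Delta_u^\circ$ be the residual of the exact regression \eqref{eq:ridge}. By Lemma~\ref{lem:stable}, each added $\psi$ satisfies
\[
\expec_u[\langle\Delta^\circ_u,\tau_u\psi\rangle_u^2]\ge(\sqrt{\beta/2}-2\eta)^2\ge\beta/4.
\]
Giving the new feature the coefficient $\frac12\langle\Delta^\circ_u,\tau_u\psi\rangle_u$ lowers $V(u)$ by at least $\frac12\langle\Delta^\circ_u,\tau_u\psi\rangle_u^2$. Hence $\expec_uV(u)$, which lies in $[0,1]$, drops by at least $\beta/8$ each time.

All the functions involved can be evaluated in polynomial time. A dictionary element is described by its column $v'$ and its $N$ pairs, with their labels and the vectors $e_t,e_{t+1}$ stored as numbers. Its value at $v$ is determined by oracle calls and by the values of previously built elements at $v$ and $\bar v$. Thus one pass from right to left evaluates all elements on all suffixes of a given string, with no new matrices to compute. The matrices $A_u$ and $\hat C_{u\sigma}$ need polynomially many such passes, and $e_t$ is a product of at most $2n$ rational matrices.

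\paragraph{Extracting a hypothesis.}
\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Build all the dictionaries and suppose that $|\expec[fg]|\ge\theta$. Fix $t$ and take the cover of Lemma~\ref{lem:cover}. By \eqref{eq:cutoff}, the functions $g(uv)$ and $\tau_u(v)g_{i(u)}(v)$ differ with probability at most $5\zeta$, and by at most $2$. Hence
\[
|\expec[(f_{t+1}-f_t)g]|
\le\Big(\sum_{i=1}^SQ(g_i)\Big)^{1/2}+4\sqrt{5\zeta}
\le\sqrt{S\alpha}+9\sqrt\zeta\le\frac{\theta}{4n}.
\]
Summing over $t$ and using $f_n=f/2$ gives $|\expec[f_0g]|\ge\theta/4$. The entries of $\phi$ are bounded by $1$, so some coordinate of $F_0=\expec[fe_0]$ has absolute value at least $\theta/4M$.

Let $B=8M/\theta$ and $h_j=\clip(e_{0,j}/B)$. By Lemma~\ref{lem:stable},
\[
\expec|e_{0,j}-Bh_j|\le\expec[e_{0,j}^2]/B\le\theta/8M.
\]
For the coordinate just found, $|\expec[fh_j]|\ge\theta/(8MB)=\theta'$.
\end{proof}

What remains is a standard form of boosting that changes the labels and leaves the distribution alone~\cite{TTV09,Fe10}.

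\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $H=0$. Apply Lemma~\ref{lem:weak} to fresh pairs with labels $(y-H(x))/2$. Estimate $\expec[(f-H)h]$ to within $\theta'/2$ for $h=\pm h_j$ and $h=\pm\sgn H$.

If some estimate is at least $3\theta'/2$, replace $H$ by $\clip(H+\theta'h)$ and repeat. This lowers $\expec[(f-H)^2]$ by at least $\theta'^2$, so it happens at most $\theta'^{-2}$ times. Each round adds polynomially many operations to the program for $H$.

Otherwise all these correlations are smaller than $2\theta'\le\eps$ in absolute value. Lemma~\ref{lem:weak} then gives \eqref{eq:goal}.
\end{proof}

\section{Learning under Unknown Hidden Markov Models}\label{sec:hmm}

We now dispense with the oracle.

\begin{theorem}\label{thm:hmm}
Let $D$ be an unknown distribution of rank at most $r$. In the SRW model one can find, with probability at least $1-\delta$, a polynomial-time computable $H$ satisfying \eqref{eq:goal} in time $\poly(n,b,s,r,1/\eps,1/\delta)$.
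\end{theorem}

With Corollary~\ref{cor:learn}, this gives the result announced in the abstract.

\begin{corollary}
Under any unknown HMM with polynomially many states, DNFs, TOPs and UBOXs are learnable in polynomial time in the SRW model. Ordered branching programs, decision trees and halfspaces are agnostically learnable in polynomial time.
\end{corollary}

The reduction to Theorem~\ref{thm:main} goes through the following auxiliary lemma.

\begin{lemma}\label{lem:model}
From unlabeled pairs one can construct, in time $\poly(n,b,r,1/\xi,1/\delta)$ and with probability at least $1-\delta$, a polynomial-time next-symbol oracle for a distribution $\hat D$ with $\tv(D,\hat D)\le\xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hmm}]
Let $\zeta=(\eps/300n)^2$. Outside an event of $\hat D$-probability $4\xi$ we have
\[
\hat D(x)\le2D(x),\qquad \hat D^-(u)\ge D^-(u)/2,\qquad \hat D^+(v)\ge D^+(v)/2.
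\]
So by Lemma~\ref{lem:rank}, $\hat D$ has leakage $(16r/\zeta,\zeta)$ when $\xi\le\zeta/10$.

Let $N$ bound the number of pairs that Theorem~\ref{thm:main} uses for this leakage, accuracy $\eps/2$ and failure probability $\delta/3$. It does not depend on $\xi$. Take $\xi=\min\{\zeta/10,\delta/9N\}$, construct $\hat D$ with failure probability $\delta/3$, and run the algorithm with the oracle for $\hat D$ and fresh pairs from $D$.

Extend the law of the label arbitrarily off the support of $D$. By Lemma~\ref{lem:tv}(b), a pair from $D$ is within $3\xi$ of a pair from $\hat D$. So using pairs from $D$ changes the failure probability by at most $\delta/3$. Passing from $\hat D$ to $D$ changes the expectations in \eqref{eq:goal} by at most $4\xi\le\eps/2$.
\end{proof}

It remains to prove Lemma~\ref{lem:model}. We use observable operators~\cite{Jae00} and the determinant potential familiar from linear bandits~\cite{DHK08}. We first build a model $q$ that generates strings from right to left and has $\tv(D,q)\le\eps$. The notation from here on is independent of Section~\ref{sec:sieve}. For a large constant $C$, put
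\[
M=\lceil Cr\log(nbr/\eps)\rceil,\qquad
\kappa=\frac1{\lceil2nb/\eps\rceil},\qquad
\alpha=\frac{\eps^2}{4n^3r},\qquad
\alpha'=\frac{\alpha}{2nr},
\]
\[
\tau=\frac{\alpha'}{4(b+1)^2M},\qquad
\gamma=(\tau\alpha'/2)^2,\qquad
\eta=\gamma\kappa^2/2.
\]

\paragraph{Tests and operators.}
Let $X\sim D$. At the cut $t$, let $p_v(u)=D_u(v)$ and let $\hcal_t\subseteq L^2(D^-)$ be the span of the $p_v$. It has dimension at most $r$. Define $B_\sigma:\hcal_{t+1}\to\hcal_t$ by $(B_\sigma h)(u)=D(\sigma\mid u)h(u\sigma)$. This is a contraction, and $B_\sigma p_v=p_{\sigma v}$.

A \emph{test} $g$ is a function of the suffix, given as the mean of a randomized procedure with output in $[-1,1]$. Let $Tg=\sum_vg(v)p_v$. For a $t$-pair we have $\expec[g(v)g'(v')]=\langle Tg,Tg'\rangle$, so these inner products can be estimated.

For $1\le t\le n$ we keep a list of at most $M$ tests $g_{t,j}$. The list at $n$ always consists of the constant $1$, and the other lists start empty. Put
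\[
\Phi_tc=\sum_jc_jTg_{t,j},\qquad
\Psi_t\big(c,(c^\sigma)_\sigma\big)=\Phi_tc+\sum_\sigma B_\sigma\Phi_{t+1}c^\sigma.
\]
Each column of $\Psi_t$ is the image under $T$ of a test. So we can compute a positive definite matrix $\Gamma_t$ with
$\Psi_t^*\Psi_t\preceq\Gamma_t\preceq\Psi_t^*\Psi_t+\eta I$.

\paragraph{The backward model.}
Write $v_t=x_{t+1}\cdots x_n$. Suppose $v=v_k$ has been generated, where $1\le k\le n$, with probabilities $q_t=q(x_t\mid v_t)\ge\kappa$ for $t>k$. Consider vectors $c_k,\ldots,c_{n-1}$ and $c_n=1$. Let $z_t$ have first block $c_t$, block $-c_{t+1}/q_{t+1}$ in position $\sigma=x_{t+1}$, and zeros elsewhere. Solve the least squares problem
\[
J=J_k(v)=\min_{c_k,\ldots,c_{n-1}}\ \sum_{t=k}^{n-1}z_t^T\Gamma_tz_t+\gamma\sum_{t=k}^n|c_t|^2.
\]
At the minimizer, let $d_t=\Psi_tz_t=\Phi_tc_t-B_{x_{t+1}}\Phi_{t+1}c_{t+1}/q_{t+1}$. Then
\begin{equation}\label{eq:sizes}
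J\ge\gamma,\qquad\|d_t\|\le\sqrt J,\qquad|c_t|\le\sqrt{J/\gamma},\qquad|z_t|\le\kappa^{-1}\sqrt{J/\gamma}.
\end{equation}

The number $\expec[\ind\{X_k=\sigma\}(\Phi_kc_k)(X_1\cdots X_k)]$ is linear in $c_k$. Its coefficients are expectations under $D$, which we estimate in advance. This gives values $\pi_\sigma$ whose total error is at most $\eta|c_k|\le\sqrt J$. To define $q(\cdot\mid v)$, normalize the positive parts of the $\pi_\sigma$ and round to a distribution on positive multiples of $\kappa$. The rounding costs at most $b\kappa$ in total variation.

The model $q$ uses only the stored numerical estimates. It never runs a test.

In the next two lemmas let $\ell_t=p_{v_t}/q(v_t)$. Then $\ell_n=1$ and $\ell_t=B_{x_{t+1}}\ell_{t+1}/q_{t+1}$.

\begin{lemma}\label{lem:accurate}
If $\expec_q\sqrt{J_k}\le\alpha$ for all $k$, then $\tv(D,q)\le\eps$.
\end{lemma}
\begin{proof}
Unrolling the definition of $d_t$ gives
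\[
q(v)(\Phi_kc_k-\ell_k)=\sum_{t=k}^{n-1}q(v_t)\,B_{x_{k+1}}\cdots B_{x_t}d_t.
\]
Let $\rho_t=(\sum_ie_i^2)^{1/2}$, where $(e_i)$ is an orthonormal basis of $\hcal_t$. Then $|d_t|\le\sqrt J\rho_t$ pointwise, and $\expec\rho_t\le\sqrt r$. It follows that
$\sum_\sigma|q(v)\pi_\sigma-D^+(\sigma v)|\le a(v)\sqrt J$, where
\[
a(v)=q(v)+\sum_{t=k}^{n-1}q(v_t)\,
\expec\big[\ind\{X_{k+1}\cdots X_t=x_{k+1}\cdots x_t\}\rho_t\big].
\]
Note that $\sum_va(v)\le nr$. By Lemma~\ref{lem:tv}(a) and (c), the $k$th symbol contributes to $\tv(D,q)$ at most
\[
b\kappa+\sum_v\min\{q(v),a(v)\sqrt J\}
\le b\kappa+\sum_v\big(a(v)\,q(v)\sqrt J\big)^{1/2}
\le b\kappa+\sqrt{nr\alpha}\le\frac{\eps}{n}.\qedhere
\]
\end{proof}

For $k\le t<n$, let
\[
Z_{k,t}(v)=\expec_q\big[\Gamma_t^{1/2}z_t/\sqrt{J_k}\ \big|\ v_t=v\big].
\]
The \emph{candidates} at $t$ are the coordinates of $Z_{k,t}(v)$ for $k\le t$, and those of $Z_{k,t-1}(\sigma v)$ for $k<t$ and $\sigma\in[b]$. Each is a test: extend the suffix using $q$ and solve the least squares problem. Square roots can be computed with an error far below our estimation tolerances. The \emph{novelty} of a test $g$ at $t$ is
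\[
\nu(g)=\min_c\ \|Tg-\Phi_tc\|^2+\tau^2|c|^2
=\tau^2\langle Tg,(\tau^2I+\Phi_t\Phi_t^*)^{-1}Tg\rangle.
\]

\begin{lemma}\label{lem:progress}
If $\expec_q\sqrt{J_k}>\alpha$ for some $k$, then some candidate has novelty at least $8\tau^2$.
\end{lemma}
\begin{proof}
Since $J_n=\gamma$, we have $k<n$. Put $w_t=d_t-B_{x_t}^*d_{t-1}/q_t$ for $k<t<n$, and $w_k=d_k$. The derivative of the objective in $c_t$ vanishes at the minimizer. Replacing each $\Gamma$ by $\Psi^*\Psi$ in this equation gives
\[
|\Phi_t^*w_t+\gamma c_t|\le\eta(|z_t|+|z_{t-1}|/\kappa),
\]
with $z_{k-1}=0$. By \eqref{eq:sizes},
\begin{equation}\label{eq:normal}
|\Phi_t^*w_t|\le2\sqrt{\gamma J}.
\end{equation}
The objective is a quadratic form in $(c_k,\ldots,c_n)$. So its value at the minimizer is half its derivative in $c_n$, and
\[
J\le\gamma-\langle d_{n-1},\ell_{n-1}\rangle+\eta|z_{n-1}|/\kappa
\le2\sqrt{\gamma J}-\sum_{t=k}^{n-1}\langle w_t,\ell_t\rangle.
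\]
In the last step we used that the sum telescopes to $\langle d_{n-1},\ell_{n-1}\rangle$.

Divide by $\sqrt J$ and average under $q$. With $W_t(v)=\expec_q[w_t/\sqrt J\mid v_t=v]$, the factors $q(v_t)$ cancel, and we get
\[
-\sum_t\sum_v\langle W_t(v),p_v\rangle\ge\alpha-2\sqrt\gamma\ge\alpha/2.
\]
Expand each inner product in an orthonormal eigenbasis of $\Phi_t\Phi_t^*$ on $\hcal_t$. There are at most $nr$ basis vectors in all. So for some $t$ and some eigenvector $e$, the function $\psi(v)=\langle W_t(v),e\rangle$ satisfies $|\langle T\psi,e\rangle|\ge\alpha'$.

Let $\mu^2$ be the eigenvalue of $e$, with $\mu\geq0$. By \eqref{eq:normal} we have $\mu|\psi(v)|\le2\sqrt\gamma$ for all $v$, while $\max|\psi|\ge\alpha'$. Hence $\mu\le\tau$.

The maps $E_t=\Psi_t\Gamma_t^{-1/2}$ are contractions, and
\[
\psi(v)=\langle Z_{k,t}(v),E_t^*e\rangle-\sum_\sigma\langle Z_{k,t-1}(\sigma v),E_{t-1}^*B_\sigma e\rangle,
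\]
where the sum is absent if $t=k$. Thus $\psi$ is a combination of at most $(b+1)^2M$ candidates, with coefficients in $[-1,1]$. One of them has $|\langle Tg,e\rangle|\ge4\tau$. Its novelty is at least $16\tau^4/(\tau^2+\mu^2)\ge8\tau^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Form $q$ and estimate the novelty of each candidate to within $\tau^2$. Inverse polynomial accuracy in the inner products suffices, since the minimizing $c$ has norm at most $1/\tau$. If some estimate is at least $2\tau^2$, append that candidate to its list and repeat with fresh pairs. Otherwise stop. By Lemmas~\ref{lem:accurate} and~\ref{lem:progress}, we then have $\tv(D,q)\le\eps$.

An addition at $t$ multiplies $\det(I+\Phi_t\Phi_t^*/\tau^2)$ by $1+\nu(g)/\tau^2\ge2$. A list of length $m$ therefore satisfies $2^m\le(1+m/\tau^2)^r$. This fails at $m=M$ when $C$ is large, so there are at most $nM$ rounds. No test calls another test, so the running time is polynomial.

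Finally we reverse the direction of the model. For each $t$, draw $N$ suffixes $v^j\sim D^+$ and let
\[
P_t(u)=\frac1N\sum_j\frac{q(uv^j)}{q(v^j)}.
\]
If the true conditional laws were used here, the expected $\chi^2$-divergence of $P_t$ from $D^-$ would be at most $r/N$, by Lemma~\ref{lem:rank}. With Lemma~\ref{lem:tv}(b), this gives $\expec\,\tv(P_t,D^-)\le2\eps+\sqrt{r/N}$.

Let $\hat D(\sigma\mid u)$ be proportional to $P_{t+1}(u\sigma)$. By Lemma~\ref{lem:tv}(b) and (c),
\[
\expec\,\tv(D,\hat D)\le2n\big(2\eps+\sqrt{r/N}\big).
\]
Choose $\eps$ and $N$ so that this is at most $\xi\delta/2$, and apply Markov's inequality.
\end{proof}

We do not know whether the oracle in Theorem~\ref{thm:main} can be removed for all distributions of polynomial leakage. The argument of this section uses low rank, and it does not extend to that case.

\begin{thebibliography}{99}
\small

\bibitem{AK95} D. Angluin and M. Kharitonov. When won't membership queries help? \emph{J. Comput. Syst. Sci.} 50, 1995.

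\bibitem{BB+25} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. \emph{STOC}, 2025.

\bibitem{BM+05} N. Bshouty, E. Mossel, R. O'Donnell and R. Servedio. Learning DNF from random walks. \emph{J. Comput. Syst. Sci.} 71, 2005.

\bibitem{CP+10} M. Cramer et al. Efficient quantum state tomography. \emph{Nature Communications} 1, 2010.

\bibitem{DHK08} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021. arXiv:2101.08303.

\bibitem{DK24} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

\bibitem{Fe10} V. Feldman. Distribution-specific agnostic boosting. \emph{Innovations in Computer Science}, 2010.

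\bibitem{GL89} O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.

\bibitem{GKM12} P. Gopalan, A. Klivans and R. Meka. Learning functions of halfspaces using prefix covers. \emph{COLT}, 2012.

\bibitem{HK25} M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. \emph{COLT}, 2025.

\bibitem{Ja97} J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{J. Comput. Syst. Sci.} 55, 1997.

\bibitem{JW14} J. Jackson and K. Wimmer. New results for random walk learning. \emph{J. Mach. Learn. Res.} 15, 2014.

\bibitem{Jae00} H. Jaeger. Observable operator models for discrete stochastic time series. \emph{Neural Computation} 12, 2000.

\bibitem{KK+23} S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. \emph{COLT}, 2023. arXiv:2302.14753.

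\bibitem{KM15} V. Kanade and E. Mossel. MCMC learning. \emph{COLT}, 2015.

\bibitem{KM93} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.} 22, 1993.

\bibitem{LM25} A. Liu and A. Moitra. Model stealing for any low-rank language model. \emph{STOC}, 2025. arXiv:2411.07536.

\bibitem{MR05} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{STOC}, 2005.

\bibitem{Os11} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.

\bibitem{Ro06} S. Roch. On learning thresholds of parities and unions of rectangles in random walk models. arXiv:cs/0605048, 2006.

\bibitem{TTV09} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\end{thebibliography}

\end{document}
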